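# Sharp limits for shared multipliers in multi-objective augmented Lagrangian methods

Claude

*Autonomous unpublished manuscript*

**2020 MSC:** 90C29, 90C30, 68Q17

**Keywords:** Multi-objective optimization; Augmented Lagrangian method; Dual convergence; PPAD-hardness; Oracle complexity

## Abstract

The FRONT-ALAMO method of Cocchi, Lapucci and Mansueto approximates a Pareto front by a list of points that share one multiplier vector and one penalty parameter $\tau$. Its progress is measured by a residual $V$ of feasibility and complementarity. When the multiplier estimates are bounded by $\Lambda$, zero multipliers give $\tau\|V\|_\infty\le\Lambda$, and multipliers all equal to $\Lambda/2$ give $\tau\|V\|_\infty\le\Lambda/2$. We show that these elementary bounds are sharp for problems with two strongly convex objectives and many constraints, when the lists are required to keep covering the initial list. For any $\delta>0$, the multipliers of FRONT-ALAMO can oscillate forever on a linearly constrained quadratic problem, with constraint violation at least $(1-\delta)\Lambda/\tau$. On such problems, finding multipliers and $\tau\ge1$ with $\tau\|V\|_\infty\le(1/2-\delta)\Lambda$ is PPAD-hard, although multipliers with $V=0$ exist. With $p$ smooth convex constraints and the penalty fixed at $\tau=1$, deterministic methods need $2^{p^{\Omega(1)}}$ oracle calls for this task in the worst case.

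## 1. Introduction

Descent methods for multi-objective optimization were first designed to compute one Pareto-stationary point (Fliege and Svaiter, 2000). Later methods update a list of points, so that the output describes a range of trade-offs (Cocchi et al., 2020; Lapucci and Mansueto, 2023).

For problems with convex constraints, Cocchi et al. (2021) combined lists with the augmented Lagrangian of Cocchi and Lapucci (2020). In their algorithm, FRONT-ALAMO, all points use the same multipliers, and each multiplier is updated with the worst value of its constraint over the list. The same worst values define a residual $V$, which is monitored to decide whether the penalty parameter $\tau$ must grow. They proved that all limit points are feasible and Pareto-stationary. Their analysis leaves open whether the multipliers converge, and whether updating them makes $V$ any smaller.

For a single convex objective the answers are classical. The update is a proximal step on the dual problem. With exact subproblem solutions and no safeguarding, the multipliers converge whenever a KKT pair exists, and hence $\tau V\to0$ (Rockafellar, 1976). Safeguarded variants are studied by De Marchi et al. (2025). For convex quadratic programs, multipliers with $V=0$ are computable in polynomial time (Kozlov et al., 1980).

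We show that this theory does not extend to two strongly convex objectives. Let $\Lambda$ bound the multiplier estimates. Zero multipliers give $\tau\|V\|_\infty\le\Lambda$, the constant choice $\Lambda/2$ gives $\tau\|V\|_\infty\le\Lambda/2$, and some choice gives $V=0$. Consider lists of approximately stationary points that keep covering the initial list (Definition 2.2). For each fixed $\delta\in(0,1/2)$ we prove that

i) on some quadratic problem with linear constraints and a Slater point, the multipliers of FRONT-ALAMO, started at zero, oscillate forever, and the violation is at least $(1-\delta)\Lambda/\tau_k$ at every iteration $k\ge2$ (Proposition 4.4);

ii) for this class of problems, finding multipliers and $\tau\ge1$ with $\tau\|V\|_\infty\le(1/2-\delta)\Lambda$ is PPAD-hard (Proposition 4.6);

iii) with $p$ smooth convex constraints and $\tau=1$, every deterministic method needs $2^{p^{\Omega(1)}}$ first-order oracle calls in the worst case to find such multipliers (Proposition 4.7).

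In the worst case, then, the published rule gives no smaller residual than the pure penalty method. No polynomial-time rule improves on a constant guess, unless all of PPAD, a class that contains the computation of Nash equilibria (Papadimitriou, 1994), is solvable in polynomial time. The constants $1$ and $1/2$ are both optimal. Our instances have very many constraints, and they do not contradict the primal convergence theorem of Cocchi et al. (2021).

We know of no earlier result on the difficulty of finding shared multipliers. Complexity upper bounds for list-based methods (Lapucci et al., 2024; Cristofari et al., 2025) and oracle lower bounds for Pareto-stationarity (Sampaio, 2025) do not involve multipliers. The closest work in spirit concerns market prices. Scarf (1960) showed that price adjustment can be unstable, and Papadimitriou and Yannakakis (2010) proved an impossibility result for general adjustment mechanisms. Our sources of hardness are the theorems of Deligkas et al. (2022) and Hirsch et al. (1989). The new ingredient is a convex bi-objective problem whose shared multipliers simulate a circuit with feedback.

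Section 2 fixes the setting and gives the upper bounds. Section 3 builds the family of problems, and Section 4 analyzes it. Section 5 concludes.

## 2. Preliminaries

We study the problem

$$\min_{x\in\mathbb R^n} F(x)=(f_1(x),\dots,f_m(x))^T\quad\text{s.t.}\quad g(x)\le0, \tag{1}$$

where $F$ and $g:\mathbb R^n\to\mathbb R^p$ are continuously differentiable and each $g_i$ is convex. Vector inequalities are componentwise, and $e$ is the vector of ones. Given $\mu\ge0$ and $\tau>0$, the *multiplier estimate* at $x$ and the augmented Lagrangian are

$$\nu(x)=\max\{0,\mu+\tau g(x)\},\qquad \mathcal L_\tau(x,\mu)=F(x)+\frac{\|\nu(x)\|_2^2}{2\tau}\,e .$$

**Definition 2.1.** A point $x$ is *$\varepsilon$-stationary* for $(\mu,\tau)$ if
$$\min_{\|w\|\le1}\max_j\nabla_x(\mathcal L_\tau)_j(x,\mu)^Tw\ge-\varepsilon .$$

This is the $\varepsilon$-Pareto-stationarity of Cocchi et al. (2021), and the norm may be $\ell_\infty$ or $\ell_2$. By the minimax theorem, it implies that some $\lambda$ in the unit simplex satisfies

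$$\|J_F(x)^T\lambda+J_g(x)^T\nu(x)\|_\infty\le\varepsilon. \tag{2}$$

A *list* is a nonempty compact set $X\subset\mathbb R^n$, so both finite lists and entire Pareto sets are allowed. Put

$$T_i=\max_{x\in X}\nu_i(x),\qquad V_i=\min\Big\{\min_{x\in X}\{-g_i(x)\},\frac{\mu_i}{\tau}\Big\}.$$

The vector $V$ is the residual used by FRONT-ALAMO. It vanishes exactly when the list is feasible and each constraint with a positive multiplier is active at some point of the list. The definitions give

$$\tau V=\mu-T. \tag{3}$$

FRONT-ALAMO (Cocchi et al., 2021, Algorithm 3) has parameters $\rho>1$, $\sigma\in(0,1)$, $\tau_0>0$, a safeguard $\bar\mu$ and decreasing tolerances $\varepsilon_k>0$. It generates finite lists $X^k$, multipliers $\mu^k$ and penalties $\tau_k$. We need only four of its properties. In them, $\nu$ and $T$ refer to $\mu^k$, $\tau_k$ and $X^{k+1}$.

* **(A1)** Every point of $X^{k+1}$ is $\varepsilon_k$-stationary for $(\mu^k,\tau_k)$.
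* **(A2)** For each $x\in X^k$, some $x'\in X^{k+1}$ has $\mathcal L_{\tau_k}(x',\mu^k)\le\mathcal L_{\tau_k}(x,\mu^k)$.
* **(A3)** $\mu^{k+1}=\min\{T,\bar\mu e\}$.
* **(A4)** $\tau_{k+1}\in\{\tau_k,\rho\tau_k\}$. The second value is taken if $0<\nu_i(x)<\mu_i^k$ for some $i$ and some $x\in X^{k+1}$.

Property (A1) is their Proposition 4.2. Property (A2) holds because a point is discarded only in favor of one that dominates it. The other two restate the updates. The penalty also grows when the test $\|V^{k+1}\|\le\sigma\|V^k\|$ fails.

A list could make $V$ vanish by collapsing to the solution of one scalar problem, thereby giving up the front. The next definition excludes this.

**Definition 2.2.** An *instance* consists of problem (1), a finite list $X^0$ of feasible, mutually nondominated points, and positive numbers $\varepsilon,E,\Lambda$.

(a) $\Lambda$ is a *multiplier bound* at $\tau$ if $\nu(x)\le\Lambda e$ whenever $\mu\in[0,\Lambda]^p$ and $x$ is $\varepsilon$-stationary for $(\mu,\tau)$.

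(b) A list $X$ is *admissible* for $(\mu,\tau)$ if its points are $\varepsilon$-stationary and, for each $x^0\in X^0$, some $x\in X$ has $F(x)\le F(x^0)+Ee$.

(c) A pair $(\mu,\tau)$ with $\mu\ge0$ is *$\delta$-improving* if some admissible list has $\tau\|V\|_\infty\le(\frac12-\delta)\Lambda$.

We first record what can be achieved.

**Proposition 2.1.** *Let $\Lambda$ be a multiplier bound at $\tau$.*

(a) *If $\mu\in[0,\Lambda]^p$, every admissible list has $\tau\|V\|_\infty\le\Lambda$.*

(b) *If $\mu=\frac\Lambda2e$, every admissible list has $\tau\|V\|_\infty\le\Lambda/2$.*

(c) *If the objectives are strongly convex and $E\ge p\Lambda^2/(2\tau)$, then $V=0$ for some $\mu\in[0,\Lambda]^p$ and some admissible list.*

**Proof.** Parts (a) and (b) follow from (3), because $T\in[0,\Lambda]^p$.

For (c), let $x(\lambda,\mu)$ minimize $\lambda^T\mathcal L_\tau(\cdot,\mu)$. By strong convexity it is unique and continuous in $(\lambda,\mu)$. As $\lambda$ ranges over the simplex, these points form the compact set $X(\mu)$ of all $0$-stationary points.

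This list is admissible for $\mu\in[0,\Lambda]^p$. Indeed, for $x^0\in X^0$, coercivity gives a Pareto optimal point $x$ of $\mathcal L_\tau(\cdot,\mu)$ with
$$F(x)\le\mathcal L_\tau(x,\mu)\le\mathcal L_\tau(x^0,\mu)\le F(x^0)+\frac{\|\mu\|_2^2}{2\tau}e .$$
With the list $X(\mu)$, the map $\mu\mapsto T$ is continuous and sends $[0,\Lambda]^p$ into itself. Brouwer's theorem and (3) complete the proof. □

Finally, we recall two hardness results. A Pure-Circuit instance has nodes $1,\dots,d$ and gates, each involving three distinct nodes. Every node is the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node, subject to the following rules.

* A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
* A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

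**Lemma 2.2** (Deligkas et al., 2022, Theorem 2.1). *Finding a solution of a Pure-Circuit instance is PPAD-complete.*

**Lemma 2.3** (Hirsch et al., 1989). *There are constants $L,\varepsilon_B,c_B>0$ such that the following holds for all large $d$. Suppose a deterministic algorithm, given evaluation access to any map $\Phi:[0,1]^d\to[0,1]^d$ that is $L$-Lipschitz in $\ell_\infty$, finds $\xi$ with $\|\Phi(\xi)-\xi\|_\infty\le\varepsilon_B$. Then it makes at least $2^{c_Bd}$ evaluations in the worst case.*

## 3. The construction

A *network* has nodes $v=1,\dots,d$. Node $v$ has a finite set $O_v$ of *options*, and these sets are disjoint. Each option $o$ carries a bit $b(o)\in\{0,1\}$, and both bits occur in every $O_v$. Each option also has a convex, continuously differentiable *score* $\Psi_o:\mathbb R^{2d}\to\mathbb R$ with

$$\nabla\Psi_o\ge0,\qquad L_o:=\sup\|\nabla\Psi_o\|_1\le1,\qquad -1\le\Psi_o(0)\le0. \tag{4}$$

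The network is *linear* if all its scores are linear forms. We index $u\in\mathbb R^{2d}$ by pairs $(v,b)$ of a node and a bit, and write

$$D_v=u_{v,1}-u_{v,0},\qquad S_v=u_{v,1}+u_{v,0},$$
$$A_v(u)=\max_{o\in O_v,\ b(o)=1}\Psi_o(u)-\max_{o\in O_v,\ b(o)=0}\Psi_o(u).$$

The sign of $D_v$ is the bit stored at $v$, as in the usual dual-rail encoding. The sign of $A_v(u)$ is the bit that $v$ prefers.

Fix an integer $q\ge100$, and let $\eta=1/q$ and $N=q^2$. We make $N$ copies $c=1,\dots,N$ of each node. The pairs $(v,c)$ are called *segments* and are numbered $j=1,\dots,M$, where $M=dN$. The number of constraints will be $p=2M+N\sum_v|O_v|+2$. Choose $E\ge2p$ and set

$$H=32M^2E,\qquad\kappa=H^{-2},\qquad s_j=\frac{j}{2M},\qquad \ell_s(t)=st-\frac{Hs^2}{2}.$$

The line $\ell_s$ is the tangent of slope $s$ to the parabola $t^2/(2H)$.

The variable is $x=(t,y,z)$, where $t,y\in\mathbb R$ and $z$ has one entry for each triple $i=(v,b,c)$. We average over copies by $\operatorname{av}(z)_{v,b}=N^{-1}\sum_cz_{v,b,c}$. The objectives are

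$$f_{1,2}(x)=y\pm t+2\eta\sum_iz_i+\frac\kappa2\|x\|_2^2, \tag{5}$$

and the constraint functions are

$$\begin{aligned}
g_i(x)&=-z_i,&&i=(v,b,c),\\
g_{o,c}(x)&=\ell_{s_j}(t)-y+z_{v,b(o),c}+q\,\Psi_o(\operatorname{av}(z)),&&j=(v,c),\ o\in O_v,\\
g_\pm(x)&=\ell_{\pm2}(t)-y.
\end{aligned} \tag{6}$$

We call the first group *bounds* and the others *line constraints*. The constraint $g_{o,c}$ *belongs* to segment $(v,c)$. The instance is completed by

$$\varepsilon=\eta/2,\qquad\Lambda=1+6\eta,\qquad X^0=\{\hat x^1,\dots,\hat x^M\},$$
where $\hat x^j=(t_j,y_j,0)$, $t_j=Hs_j$ and $y_j=Hs_j^2/2$.

The points $\hat x^j$ are feasible, because they lie on the parabola and $\Psi_o(0)\le0$. Along the parabola, with $z=0$ and $0\le t\le H/2$, we have $f_{1,2}=\varphi(t)\pm t$ with $0\le\varphi'\le\frac12+\kappa H<1$. The points are therefore mutually nondominated.

The objectives are strongly convex quadratics, and $(0,y,e)$ is a Slater point for large $y$. In particular, all assumptions of Cocchi et al. (2021) hold. For a linear network, the constraints are linear.

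**Remark 3.1.** The mechanism is as follows. A list point near $\hat x^j$ must spread a total multiplier of about $1$ over the constraints of segment $j$. The scores enter with the large factor $q$, so this mass goes to options with the preferred bit, and from there to the corresponding bound. The partial derivatives of $q\Psi_o(\operatorname{av}(z))$ are at most $q/N=\eta$, so the point produces only small estimates for all other bounds. Taking maxima over the list then collects the outputs of all segments.

## 4. Worst-case analysis

Throughout this section, the instance is the one of Section 3. For a multiplier vector $\mu$, we write $u=\operatorname{av}(\mu)$, where the average is over the multipliers of the bounds.

**Assumption 4.1.** We have $\tau\ge1$, and $\tau=1$ unless the network is linear.

### 4.1. The multiplier estimates

At a point $x$, let $a$ be the sum of the estimates $\nu_l(x)$ over all line constraints $l$. For $i=(v,b,c)$, let
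$$a_i=\sum_{o\in O_v,\ b(o)=b}\nu_{o,c}(x).$$

**Lemma 4.1.** *Let $\mu\ge0$, $\tau\ge1$ and $R=\max\{2,\|\mu\|_\infty\}$. Every $\varepsilon$-stationary point satisfies $\|\nu(x)\|_\infty\le1+3\eta R$. If $\|\mu\|_\infty\le2$, it also satisfies*

$$|a-1|\le\eta,\qquad a_i+\eta\le\nu_i\le a_i+5\eta\quad\text{for every bound } i. \tag{7}$$

**Proof.** Let $s(l)$ be the slope of line constraint $l$. The components of (2) read

$$|1+\kappa y-a|\le\eta/2, \tag{8}$$
$$\Big|\lambda_1-\lambda_2+\kappa t+\sum_l s(l)\nu_l\Big|\le\eta/2, \tag{9}$$
$$|2\eta+\kappa z_i+a_i+r_i-\nu_i|\le\eta/2. \tag{10}$$

Here $r_i$ collects the derivatives of the scores, and $0\le r_i\le\eta a$ by (4). Put $\omega=\eta/2+\kappa\|x\|_\infty$ and $W=R+\omega$. Then

$$|a-1|\le\omega,\qquad a_i+2\eta-\omega\le\nu_i\le a_i+2\eta+\eta(1+\omega)+\omega. \tag{11}$$

To control $\omega$, we bound $z$, $t$ and $y$ in turn.

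By (11), $z_i\ge-\nu_i/\tau\ge-3W$. If $z_i>R$, then $\nu_i=0$, which contradicts (10). Thus $\|z\|_\infty\le3W$, and
$$g_{o,c}(x)\le|t|/2-y+4qW.$$
Moreover, $g_\pm(x)\le a\le W$ gives $y\ge2|t|-2H-W$. Note that $\nu_l=0$ whenever $g_l(x)\le-W$.

Suppose $|t|\ge2H+5qW$. Then $y\ge|t|+(4q+1)W$. Among the line constraints, only the one with slope $2\operatorname{sign}t$ can have a positive estimate. By (8), this estimate is at least $1-\eta/2$. The left side of (9) is then at least $1-\eta$, a contradiction.

If $y\ge2|t|+5qW$, then $a=0$, which contradicts (8). Altogether, $\|x\|_\infty\le4H+15qW$.

Since $W\le R+1+\kappa\|x\|_\infty$, $15q\kappa\le1/2$ and $H\ge45q$, we obtain
$$\|x\|_\infty\le8H+30q(R+1)\le5HR.$$
Hence $\omega\le\eta/2+5R/H\le\eta R/2$. Substituting this in (11), and using $a_i\le a$, proves all the claims. □

In particular, $\Lambda$ is a multiplier bound at every $\tau\ge1$. Since $E\ge2p$, all parts of Proposition 2.1 apply. We next identify the line constraints that can have a positive estimate.

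**Lemma 4.2.** *Let Assumption 4.1 hold, let $\mu\in[0,2]^p$, and let $x$ be $\varepsilon$-stationary.*

(a) *If $A_v(u)\ge15\eta$, then $a_{v,0,c}=0$ for all $c$. If $A_v(u)\le-15\eta$, then $a_{v,1,c}=0$ for all $c$.*

(b) *If $F(x)\le F(\hat x^j)+Ee$, then $\nu_l=0$ for every line constraint $l$ that does not belong to segment $j$.*

**Proof.** By (7), the estimates of all bounds are positive, so $\tau z_i=\mu_i-\nu_i$. Also by (7), the entries of $\operatorname{av}(\nu)$ lie between $0$ and $a/N+5\eta\le6\eta$. Assumption 4.1 gives
$$\tau\Psi_o(\operatorname{av}(z))=\Psi_o(u-\operatorname{av}(\nu)).$$

Put $h_j=\tau(\ell_{s_j}(t)-y)$ and $\pi_{o,c}=\mu_{o,c}+\tau g_{o,c}(x)$, so that $\nu_{o,c}=\max\{0,\pi_{o,c}\}$. For $j=(v,c)$, $o\in O_v$ and $i=(v,b(o),c)$, condition (4) yields

$$\pi_{o,c}=h_j+q\Psi_o(u)+\mu_{o,c}+\mu_i-\nu_i-\zeta_o,\qquad0\le\zeta_o\le6L_o. \tag{12}$$

All multipliers and estimates lie in $[0,2]$. Therefore

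$$-8\le\pi_{o,c}-h_j-q\Psi_o(u)\le4,\qquad\pi_{o,c}\le2. \tag{13}$$

(a) Suppose $o,o'\in O_v$ and $\Psi_{o'}(u)\ge\Psi_o(u)+15\eta$. Then (13) gives $\pi_{o,c}\le\pi_{o',c}-15+12\le-1$, so $\nu_{o,c}=0$. Both statements follow.

(b) We have $-1\le\Psi_o(u)\le2$ for every option, so (13) gives $h_j\le q+10\le2q$. Hence
$$y\ge\ell_{s_j}(t)-2q\ge y_j-|t-t_j|/2-2q.$$
On the other hand, $z_i\ge-2$ and $\kappa\|\hat x^j\|_2^2\le2$. The two inequalities in the hypothesis therefore imply
$$y-y_j+|t-t_j|\le E+1+4\eta p.$$
Since $E\ge2p\ge4q^2$, these estimates give $|t-t_j|\le4E$.

Any other slope $s$ in (6) has $\Delta=|s-s_j|\ge1/(2M)$, so
$$\ell_{s_j}(t)-\ell_s(t)=\frac{H\Delta^2}2+(s_j-s)(t-t_j)\ge\Delta\Big(\frac{H\Delta}2-4E\Big)\ge2E.$$
Thus $\tau(\ell_s(t)-y)\le2q-2E$. A line constraint $l$ with slope $s$ then satisfies $\mu_l+\tau g_l(x)\le4q+4-2E<0$. This follows from (13) for the constraints $g_{o,c}$, and directly for $g_\pm$. □

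We can now describe the worst-violation update on any admissible list.

**Proposition 4.3.** *Let Assumption 4.1 hold, let $\mu\in[0,2]^p$, and let $X$ be admissible. For every segment $(v,c)$:*

(a) *$T_{v,0,c}+T_{v,1,c}\ge1$;*

(b) *if $A_v(u)\ge15\eta$, then $T_{v,1,c}\ge1$ and $T_{v,0,c}\le5\eta$;*

(c) *if $A_v(u)\le-15\eta$, then $T_{v,0,c}\ge1$ and $T_{v,1,c}\le5\eta$.*

**Proof.** By admissibility and Lemma 4.2(b), some point of $X$ has $a_{v,0,c}+a_{v,1,c}=a\ge1-\eta$. With (7), this gives (a).

In case (b), Lemma 4.2(a) gives $a_{v,0,c}=0$ at every point of $X$. Hence $T_{v,0,c}\le5\eta$. At the point just chosen, $\nu_{v,1,c}\ge a+\eta\ge1$. Case (c) is symmetric. □

### 4.2. The update rule of FRONT-ALAMO

A *NOR node* $v$ with inputs $v',v''$ has three options, with scores

$$\frac{u_{v',0}+u_{v'',0}}{100}\ \ (\text{bit }1),\qquad\frac{u_{v',1}+u_{v'',0}}{100}\ \ (\text{bit }0),\qquad\frac{u_{v',0}+u_{v'',1}}{100}\ \ (\text{bit }0).$$

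These scores have $L_o=1/50$, and

$$A_v(u)=-\max\{D_{v'},D_{v''}\}/100. \tag{14}$$

**Proposition 4.4.** *Fix $\delta\in(0,1)$ and any parameters $\rho>1$, $\sigma\in(0,1)$, $\tau_0>0$, $\bar\mu>0$ and decreasing positive $\{\varepsilon_k\}$. There is an instance with two strongly convex quadratic objectives, linear constraints, a Slater point and a multiplier bound $\Lambda<\bar\mu$ at all $\tau\ge\tau_0$, on which every run of FRONT-ALAMO from $X^0$ and $\mu^0=0$ has the following properties:*

(a) *every list $X^{k+1}$ is admissible, and the safeguard is never active;*

(b) *for $k\ge2$, some fixed multiplier alternates between $[0,\delta\Lambda/2]$ and $[(1-\delta/2)\Lambda,\Lambda]$;*

(c) *for $k\ge2$,*
$$\frac{(1-\delta)\Lambda}{\tau_k}\le\max_{x\in X^{k+1}}\max_ig_i(x)\le\frac{\Lambda}{\tau_k}.$$

**Proof.** We first normalize the parameters. Replace $F(x)$ and $g(x)$ by $c_1F(c_3x)$ and $c_2g(c_3x)$, with $c_1,c_2,c_3>0$. This multiplies the multipliers by $c_1/c_2$, the penalties by $c_1/c_2^2$ and the tolerances by $c_1c_3$. It preserves (A1)–(A4) and the conclusions. We may thus assume $\tau_0=1$, $\bar\mu=2$ and $\varepsilon_0\le\eta/2$.

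Take two NOR nodes, each with inputs $1$ and $2$. Choose
$$q\ge\max\{25000,\,12/\delta\},\qquad E=2p(1+\rho)^2\frac{\rho}{\rho-1}.$$
By (A1), (A3) and Lemma 4.1, we have $\mu^k\in[0,\Lambda]^p$ and $\mu^{k+1}=T$ for all $k$.

*Admissibility.* At iteration $0$, the penalty term vanishes on $X^0$. For $k\ge1$ and $x\in X^k$, Lemma 4.1 gives $\tau_{k-1}g(x)\le2e$. Hence $\mu^k+\tau_kg(x)\le2(1+\rho)e$. By (A2), some $x'\in X^{k+1}$ satisfies
$$F(x')\le\mathcal L_{\tau_k}(x',\mu^k)\le\mathcal L_{\tau_k}(x,\mu^k)\le F(x)+\frac{2p(1+\rho)^2}{\tau_k}e .$$
Summing these losses shows that $X^1,\dots,X^{k+1}$ are admissible provided that

$$\tau_r\ge\rho^{r-1}\qquad(1\le r\le k). \tag{15}$$

Condition (15) holds for $k=1$. Suppose it holds for some $k\ge1$. Proposition 4.3(a), applied at iteration $k-1$, gives a bound $i=(v,b,c)$ with $\mu_i^k\ge1/2$. Apply Lemma 4.2(b) to a segment other than $(v,c)$. It gives a point of $X^{k+1}$ with $a_i=0$, and there $0<\nu_i\le5\eta<\mu_i^k$ by (7). Property (A4) yields $\tau_{k+1}=\rho\tau_k$. Thus (15) holds for all $k$, which proves (a).

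*The first iteration.* Fix $x\in X^1$ and a segment $j=(v,c)$, and abbreviate $a_b=a_{v,b,c}$. Since $\mu^0=0$, equation (12) becomes $\pi_{o,c}=h_j-\nu_i-\zeta_o$, with $0\le\zeta_o\le0.12$.

Suppose $a_1>0$. The single option with bit $1$ gives $a_1\le h_j-a_1$. The two options with bit $0$ then give
$$a_0\ge2(h_j-a_0-5\eta-0.12)\ge4a_1-2a_0-10\eta-0.24 .$$
Together with $a_0+a_1\le1+\eta$, this yields $7a_1\le3.24+13\eta$. The same bound is trivial if $a_1=0$.

By (7), $\mu^1_{v,1,c}\le0.47$, and Proposition 4.3(a) gives $\mu^1_{v,0,c}\ge0.53$. At $u=\operatorname{av}(\mu^1)$, both nodes therefore have $D_v\le-0.06$. By (14), $A_v(u)\ge0.0006\ge15\eta$.

*Later iterations.* Let $b_k=1$ for even $k$ and $b_k=0$ for odd $k$. By induction, (14) and Proposition 4.3 give
$$\mu^k_{v,b_k,c}\ge1,\qquad\mu^k_{v,1-b_k,c}\le5\eta\qquad(k\ge2)$$
for all $v$ and $c$. Since $12\eta\le\delta$, this proves (b).

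For $i=(v,1-b_k,c)$, some $x\in X^{k+1}$ has $\nu_i(x)\ge1$. At that point,
$$\tau_kg_i(x)=\nu_i(x)-\mu^k_i\ge1-5\eta\ge(1-\delta)\Lambda .$$
The upper bound in (c) follows from $\tau_kg(x)\le\nu(x)\le\Lambda e$. □

### 4.3. Arbitrary rules

We now allow the multipliers to be chosen in any way. The next lemma shows that an improving pair must store, at each node, any bit that the node clearly prefers.

**Lemma 4.5.** *Let Assumption 4.1 hold, let $\delta\in(0,1/2)$ and $q\ge11/\delta$, and let $(\mu,\tau)$ be $\delta$-improving. Then every node satisfies $\delta\le S_v\le4$, and*
$$A_v(u)\ge15\eta\ \Rightarrow\ D_v\ge\delta,\qquad A_v(u)\le-15\eta\ \Rightarrow\ D_v\le-\delta .$$

**Proof.** By (3), some admissible list has $\|\mu-T\|_\infty\le r$, where $r=\frac12-\delta+3\eta\le\frac12$.

If $\|\mu\|_\infty>2$, Lemma 4.1 would give $\|\mu\|_\infty\le\frac32+3\eta\|\mu\|_\infty$, which is impossible for $\eta\le0.01$. Hence $\mu\in[0,2]^p$ and $S_v\le4$.

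Proposition 4.3(a) gives $S_v\ge1-2r=2\delta-6\eta\ge\delta$. If $A_v(u)\ge15\eta$, part (b) gives $D_v\ge1-5\eta-2r=2\delta-11\eta\ge\delta$. The other case is symmetric. □

**Proposition 4.6.** *Fix $\delta\in(0,1/2)$. Given an instance with rational data, it is PPAD-hard to find a rational $\delta$-improving pair $(\mu,\tau)$ with $\tau\ge1$. This holds for instances with two strongly convex quadratic objectives, linear constraints and a Slater point, in which, at every $\tau\ge1$, $\Lambda$ is a multiplier bound and $V=0$ is attainable with an admissible list.*

**Proof.** Decreasing $\delta$, we may assume it is rational. Given a Pure-Circuit instance, we build a linear network on the same nodes.

The output of a NOR gate becomes a NOR node with the same inputs. For a PURIFY gate with input $v$ and outputs $v^+,v^-$, node $v^\pm$ gets two options, with scores
$$\tfrac12(1\pm\tfrac\delta8)\,u_{v,1}\ \ (\text{bit }1),\qquad\tfrac12(1\mp\tfrac\delta8)\,u_{v,0}\ \ (\text{bit }0).$$
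Then

$$A_{v^\pm}(u)=\tfrac12\big(D_v\pm\tfrac\delta8S_v\big). \tag{16}$$

Take $q=\lceil6000/\delta^2\rceil$ and $E=2p$. The resulting instance is constructed in polynomial time. It has the stated properties by Section 3, Lemma 4.1 and Proposition 2.1(c).

Given a $\delta$-improving pair, assign to node $v$ the value $1$ if $D_v\ge\delta S_v/4$, the value $0$ if $D_v\le-\delta S_v/4$, and $\bot$ otherwise. By Lemma 4.5, a node with value $0$ or $1$ has $|D_v|\ge\delta^2/4$. Since $15\eta\le\delta^2/400$, the same lemma gives

$$A_v(u)\ge\frac{\delta^2}{400}\ \Rightarrow\ v\text{ has value }1,\qquad A_v(u)\le-\frac{\delta^2}{400}\ \Rightarrow\ v\text{ has value }0. \tag{17}$$

Consider a NOR gate with output $v$. If both inputs have value $0$, then (14) gives $A_v(u)\ge\delta^2/400$. If some input has value $1$, it gives $A_v(u)\le-\delta^2/400$. By (17), the gate is satisfied.

Consider a PURIFY gate with input $v$. If $D_v\ge0$, then (16) gives $A_{v^+}(u)\ge\delta^2/16$. If $D_v\le0$, it gives $A_{v^-}(u)\le-\delta^2/16$. So at least one output has a value in $\{0,1\}$. If $v$ has value $1$, both quantities in (16) are at least $\delta S_v/16\ge\delta^2/16$, and both outputs have value $1$. The case of value $0$ is symmetric.

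The assignment solves the Pure-Circuit instance, and Lemma 2.2 completes the proof. □

With nonlinear constraints and a fixed penalty, the same threshold holds without any complexity assumption. An *oracle call* returns $g(x)$ and $J_g(x)$ at a chosen point. All other data are known, and computation is free.

**Proposition 4.7.** *Fix $\delta\in(0,1/2)$. There is $\beta>0$ such that, for infinitely many $p$, there is a class of instances with the following properties. Each instance has two strongly convex quadratic objectives, $p$ smooth convex constraints and a Slater point. At $\tau=1$, $\Lambda$ is a multiplier bound and $V=0$ is attainable with an admissible list. Every deterministic algorithm that finds a $\delta$-improving pair $(\mu,1)$ on the whole class makes at least $2^{p^\beta}$ oracle calls in the worst case.*

**Proof.** Let $\Phi$ be as in Lemma 2.3. We smooth it, write it in terms of convex scores, and recover an approximate fixed point from $\mu$.

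*Smoothing.* We use the standard cover by shifted grids. Let $\gamma=\varepsilon_B/(2L)$. Consider the $d+1$ grids of open cubes of side $\gamma$, shifted by $\frac{r\gamma}{d+1}e$ for $r=0,\dots,d$. Each coordinate of a point is at distance less than $\gamma/(2d+2)$ from the walls of at most one grid. Every point therefore lies in some cube at distance at least $\gamma/(2d+2)$ from its boundary.

For each cube $C$ that meets $[0,1]^d$, pick $\xi_C\in C\cap[0,1]^d$. Let $\chi_C$ be a product of smooth one-dimensional cutoffs with values in $[0,1]$, compactly supported in $C$, and equal to $1$ at the points of $C$ at distance at least $\gamma/(2d+2)$ from its boundary. Its first and second partial derivatives can be bounded by $O(d)$ and $O(d^2)$. Define
$$\tilde\Phi=\frac{\sum_C\chi_C\,\Phi(\xi_C)}{\sum_C\chi_C}.$$
On $[0,1]^d$ the denominator is at least $1$, and each point lies in at most $d+1$ cubes. Hence $\tilde\Phi$ is smooth, maps $[0,1]^d$ into itself, and satisfies $\|\tilde\Phi-\Phi\|_\infty\le\varepsilon_B/2$. Its first and second partial derivatives are bounded by a polynomial in $d$. Its value and derivatives at any point are determined by at most $d+1$ values of $\Phi$.

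*Scores.* Fix a smooth $\vartheta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-\delta]$ and to $1$ on $[\delta,\infty)$. For $D\in\mathbb R^d$, put
$$\xi_v(D)=\vartheta(D_v),\qquad G_v(D)=\tilde\Phi_v(\xi(D))-\xi_v(D).$$
There is $K\ge1$, polynomial in $d$ and independent of $\Phi$, that bounds the first partial derivatives of each $G_v$ in absolute value, and also the spectral norm of its Hessian. Give node $v$ one option for each bit $b$, with score
$$\Psi_{v,b}(u)=\frac1{16dK}\Big(b\,G_v(D)+3K\sum_{v'}\sqrt{1+D_{v'}^2}+4K\sum_{v'}S_{v'}\Big)-\frac14 .$$

Row and column $v'$ of the Hessian of $G_v$ vanish when $|D_{v'}|\ge\delta$. The second derivative of $3\sqrt{1+s^2}$ is positive everywhere and exceeds $1$ for $|s|\le1$. The scores are therefore convex.

Each partial derivative of the bracket with respect to $u$ lies in $[0,8K]$, and $|G_v|\le1$. So (4) holds. Moreover, $A_v(u)=G_v(D)/(16dK)$.

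*Reduction.* Take $E=2p$ and
$$q=\lceil\max\{100,\ 11/\delta,\ 480dK/\varepsilon_B\}\rceil .$$
Then $p$ is polynomial in $d$, and only $g$ depends on $\Phi$. The stated properties of the instances follow as in Proposition 4.6.

Let $(\mu,1)$ be $\delta$-improving, and compute $D$ and $\xi=\xi(D)$ from $u=\operatorname{av}(\mu)$. Suppose $G_v(D)>\varepsilon_B/2$. Then $A_v(u)\ge15\eta$, so Lemma 4.5 gives $D_v\ge\delta$ and $\xi_v=1$. This forces $\tilde\Phi_v(\xi)>1$, which is impossible. In the same way, $G_v(D)<-\varepsilon_B/2$ is impossible. Hence $\|\Phi(\xi)-\xi\|_\infty\le\varepsilon_B$.

Each oracle call is simulated with at most $d+1$ evaluations of $\Phi$. By Lemma 2.3, at least $2^{c_Bd}/(d+1)$ calls are needed. For a suitable $\beta>0$ and all large $d$, this exceeds $2^{p^\beta}$. □

**Remark 4.1.** Proposition 4.6 is also a lower bound on the penalty parameter. To reach $\|V\|_\infty\le\epsilon$ for a small $\epsilon$, the constant guess needs only $\tau=\Lambda/(2\epsilon)$. Reaching it with any $\tau\in[1,(\frac12-\delta)\Lambda/\epsilon]$ is PPAD-hard, although $\tau=1$ suffices with the right multipliers.

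**Remark 4.2.** If $\tau$ is restricted to $[1,\tau_{\max}]$, with $\tau_{\max}$ given in binary, Proposition 4.6 also holds under the linear independence constraint qualification. Subtract $\epsilon^l$ from the $l$-th line constraint, where $0<\epsilon\le1/\tau_{\max}$. This replaces $g_\pm\le a$ by $g_\pm\le a+1$ in Lemma 4.1, and $-8$ by $-9$ in (13). The proofs have room for both changes. A minimal linear dependence among active gradients must involve a line constraint, so it makes $\epsilon$ a root of a nonzero polynomial whose coefficients have polynomial bit size. As in the classical perturbation method of linear programming, a small $\epsilon$ of polynomial bit size avoids all such roots.

**Remark 4.3.** The difficulty lies in obtaining feasibility and complementarity together. Feasibility alone is easy: $\mu=\Lambda e$ gives $\nu(x)\le\mu$, and hence $g(x)\le0$, at every $\varepsilon$-stationary point. Conversely, $V=0$ does not make each point Pareto-stationary for (1). Propositions 4.6 and 4.7 concern the residual that FRONT-ALAMO monitors, and they give no lower bound on the distance from the Pareto front.

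## 5. Conclusions

We determined how well multipliers shared by a list can be chosen in the worst case, for two strongly convex objectives and admissible lists. The convergence theorem for FRONT-ALAMO has no dual counterpart, even for quadratic problems with linear constraints and a Slater point. The multipliers can oscillate with almost the largest possible amplitude, so that the constraint violation nearly matches the bound $\Lambda/\tau$ of the pure penalty method.

A different rule can gain a factor of two in the residual, and a constant vector already does so. Any further constant-factor gain is PPAD-hard. With nonlinear constraints and a fixed penalty, it requires $2^{p^{\Omega(1)}}$ deterministic oracle calls.

We did not try to keep the instances small: the one in Proposition 4.4 has more than $10^9$ constraints. The least number of constraints for which the multipliers can oscillate on such problems remains open.
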